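# A sharp Gevrey threshold for the combination technique in the optimal control of random elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth an optimal control problem must be *in the control* for the combination technique of Nobile and Vanzan to remain efficient with infinitely many random variables. The setting is a distributed tracking problem on a convex domain of dimension at most three. The diffusion coefficient is log-affine in uniform random variables, with modes of size $O(j^{-r})$ in $W^{1,\infty}$, $r>1$. A convex pointwise control cost enters through the scalar function $P$ of the projection formula. Only the expectation is discretized, by tensor Gauss–Legendre rules with $W$ nodes in total.

We prove that a-priori linear combinations of the discrete minimizers can converge at an algebraic rate in $W$, uniformly on each bounded set of data, if and only if $P$ is of Gevrey order $2r$. For Gevrey order $\sigma<2r$, the combination technique attains every rate below $2r-1$, and this exponent is optimal unless $P$ is constant. For $\sigma>2r$, it attains the error $\exp(-c(\log W)^{(2r-1)/(\sigma-1)})$. A one-dimensional example shows that this power of $\log W$ cannot be improved, even with data-dependent coefficients or by combining the adjoint variables before projecting.

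## 1. Introduction

In this work, we investigate which Optimal Control Problems (OCPs) under uncertainty can be solved efficiently by combining minimizers computed on small tensor grids. We consider

$$
\begin{cases}
\displaystyle\min_{u\in L^2(\mathcal D)}\ \frac12\,\mathbb E\big[\|y(\zeta)-y_d\|_{L^2}^2\big]+\frac\nu2\|u-u_d\|_{L^2}^2+\int_{\mathcal D}\varphi(u(x))\,dx,\\[2mm]
-\nabla\cdot(\kappa(\cdot,\zeta)\nabla y(\zeta))=\phi+u,\qquad y(\zeta)\in H^1_0(\mathcal D),
\end{cases}
\tag{1.1}
$$

where $\zeta=(\zeta_1,\zeta_2,\dots)$ and the influence of $\zeta_j$ on $\kappa$ decays like $j^{-r}$. The convex function $\varphi$ may describe control constraints, a sparsity cost, or a barrier or penalty that replaces them. The optimal control satisfies a projection formula $u=P(q)$. Here $q$ is the mean adjoint state shifted by $\nu u_d$, and $P=(\nu\,\mathrm{id}+\partial\varphi)^{-1}$.

The usual way to discretize (1.1) is to replace the expectation by a quadrature formula. Quasi-Monte Carlo rules give dimension-independent rates, also with control constraints [5]. Sparse grids, used for OCPs in [7], integrate holomorphic functions with this anisotropy at every rate below $2r-1$ [13]. Their negative weights, however, can make the discrete problem nonconvex.

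To avoid negative weights, Nobile and Vanzan [10] adapted the Combination Technique (CT) of [3]. They solve the OCP for many small tensor rules and combine the minimizers linearly. Their complexity analysis concerns finitely many variables and assumes a product bound on the mixed differences of the minimizers. Infinitely many variables and control constraints are left for future work. In [11], they handle constraints by combining the adjoint variables and projecting afterwards. The convergence proof there covers unconstrained linear-quadratic problems with one spatial and one quadrature index.

Smoothness in $\zeta$ is the familiar requirement for such methods. But a minimizer depends nonlinearly on the quadrature rule, and the CT takes high-order differences of this dependence. We therefore ask: *how smooth must $P$ be?* To our knowledge, this question has not been considered. We answer it for the semidiscrete problem under Assumption 1 below. Let $W$ be the total number of quadrature nodes and $G^\sigma$ the Gevrey class of order $\sigma$.

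- If $P\in G^\sigma$ with $\sigma<2r$, the CT attains every rate below $2r-1$. If $\sigma\ge2r$, it attains the error $C\exp(-c(\log W)^{(2r-1)/(\sigma-1)})$ (Theorem 4.2).
- Conversely, suppose that for a given $P$ some data-independent linear combinations converge algebraically, uniformly on each bounded set of data. Then $P\in G^{2r}$ (Theorem 4.3). In particular, $C^\infty$ regularity is not enough.
- For each $\sigma\ge2r$ there is a fixed problem on $(0,1)$, with $P\in G^\sigma$, on which no choice of coefficients improves the power of $\log W$. This remains true if the adjoint variables are combined first (Theorem 5.1).

Several ingredients of the upper bounds are known. We use polyellipse estimates as in [2], the doubling of the decay exponent for symmetric quadrature [13], the summation of product and order dependent weights [9], and anchored decompositions as in [8]. Gevrey classes have entered uncertainty quantification as a description of smoothness in the random parameters [1, 6], and we rely on the implicit mapping theorem of [6]. In our problem the integrand is holomorphic in $\zeta$ for every $\varphi$, and the Gevrey condition is created by combining minimizers. Its necessity is an inverse theorem in the spirit of Bernstein, valid for each individual $P$.

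Section 2 states the assumptions and Section 3 recalls the CT. Section 4 constructs the multi-index sets and presents the direct and inverse theorems. Section 5 discusses a model problem, and Section 6 draws conclusions. The proofs are collected in the Appendix.

## 2. Problem setting

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded convex domain, and set $H=L^2(\mathcal D)$ and $X=C(\overline{\mathcal D})$. Let $\rho$ be the product of the uniform probability measures on $\Gamma=[-1,1]^{\mathbb N_+}$. We fix $r>1$, $\nu>0$ and a proper, convex, lower semicontinuous function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$.

**Assumption 1.** The diffusion coefficient is $\kappa=\exp(\psi_0+\sum_{j\ge1}\zeta_j\psi_j)$, and for some $B>0$,

$$
\|\psi_j\|_{W^{1,\infty}}\le Bj^{-r}\quad(j\ge1),\qquad \|\psi_0\|_{W^{1,\infty}},\ \|\phi\|_H,\ \|y_d\|_H,\ \|u_d\|_X\le B .
$$

We denote the set of these data by $\mathcal C_B$. Generic constants $c,C>0$ may depend on $\mathcal D,r,\nu,\varphi,B$ and on fixed exponents, but not on the data in $\mathcal C_B$.

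Let $S_\zeta$ be the solution operator of the state equation, and define

$$
P(t)=\operatorname*{argmin}_{v\in\mathbb R}\Big\{\frac\nu2v^2+\varphi(v)-tv\Big\}.
$$

This function is nondecreasing and $1/\nu$-Lipschitz. Every function with these two properties arises from some $\varphi$, since $P^{-1}-\nu\,\mathrm{id}$ is then a maximal monotone graph in $\mathbb R^2$.

For a probability measure $\mu$ on $\Gamma$, let $u_\mu$ be the unique minimizer of (1.1) with the expectation taken under $\mu$. It is characterized by

$$
u_\mu=P(q_\mu),\qquad q_\mu=f_\mu-A_\mu P(q_\mu),
\tag{2.1}
$$

where

$$
z_\mu=(A_\mu,f_\mu)=\int_\Gamma Z\,d\mu,\qquad Z(\zeta)=\big(S_\zeta^2,\ \nu u_d+S_\zeta y_d-S_\zeta^2\phi\big).
$$

By elliptic regularity, $Z$ takes values in $\mathcal Z=\mathcal L(H,X)\times X$. The operator $A_\mu$ is self-adjoint and nonnegative on $H$. The exact control is $u=u_\rho$.

For $\sigma\ge1$, we write $P\in G^\sigma$ if $P$ is smooth and on each compact interval there is a constant $C$ with $|P^{(k)}|\le C^{k+1}(k!)^\sigma$ for all $k$. These classes are closed under composition, and under inversion where the derivative does not vanish. For $\sigma>1$ they contain cutoff functions. They also contain $t\mapsto\exp(-\varepsilon t^{-1/(\sigma-1)})$, $\varepsilon>0$, extended by zero to $t\le0$. See [6, 12].

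**Example 1.** The function $P$ is analytic if $\varphi=0$, or if $\varphi$ is a logarithmic barrier for an interval. Box constraints, their Moreau–Yosida penalization, the $L^1$ cost and its Huber smoothing all give a piecewise linear $P$ with kinks, which belongs to no Gevrey class.

## 3. Combination technique

Let $\mathcal F$ be the set of sequences $\beta$ of positive integers with $\beta_j=1$ for all but finitely many $j$. We call the variable $j$ *active* if $\beta_j>1$. Let $Q^\beta$ be the tensor product of the normalized Gauss–Legendre rules with $\beta_j$ nodes. It is a probability measure with $M_\beta=\prod_j\beta_j$ nodes. We write $u^\beta$ and $q^\beta$ for the solution of (2.1) with $\mu=Q^\beta$.

The hierarchical surpluses are

$$
\Delta[u^\beta]=\sum_{\mathbf i}(-1)^{|\mathbf i|}u^{\beta-\mathbf i},
$$

where $\mathbf i$ runs over the binary vectors supported on the active variables. For a finite downward closed set $\mathcal I\subset\mathcal F$, the CT approximation of [10] and its work are

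$$
\mathcal M_{\mathcal I}(u)=\sum_{\beta\in\mathcal I}\Delta[u^\beta]=\sum_{\beta\in\mathcal I}c_\beta u^\beta,\qquad \mathrm{Work}(\mathcal I)=\sum_{\beta\in\mathcal I}M_\beta .
$$

The integers $c_\beta$ depend only on $\mathcal I$. For the lower bounds, we allow any finite set and any real coefficients, and define

$$
\mathcal E_B(W)=\inf_{\mathrm{Work}(\mathcal I)\le W}\ \inf_{c\in\mathbb R^{\mathcal I}}\ \sup_{\text{data in }\mathcal C_B}\Big\|u-\sum_{\beta\in\mathcal I}c_\beta u^\beta\Big\|_H .
$$

These combinations are a priori: they may depend on $\mathcal D,r,\nu,P,B$, but not on the particular data.

Two elementary facts underlie the lower bounds. A tensor rule with at most $W$ nodes has at most $\log_2W$ active variables. Moreover, $u^\beta$ does not depend on $\psi_j$ when $j$ is inactive, because the one-point rule sets $\zeta_j=0$.

## 4. Construction of the multi-index set $\mathcal I$

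### 4.1. Decay of the mixed differences

We say that two probability measures on $[-1,1]$ *agree to order* $\ell\ge1$ if they give the same integral to all polynomials of degree less than $2\ell$. Any two Gauss rules with at least $\ell$ nodes do so.

Let $T\subset\mathbb N_+$ have $s\ge1$ elements. For $j\in T$, let $\mu_j^0$ and $\mu_j^1$ agree to order $\ell_j$. For $j\notin T$, let $\mu_j$ be any probability measure. For $\mathbf t\in[0,1]^T$, set

$$
\mu^{\mathbf t}=\bigotimes_{j\in T}\big((1-t_j)\mu_j^0+t_j\mu_j^1\big)\otimes\bigotimes_{j\notin T}\mu_j .
\tag{4.1}
$$

**Proposition 4.1.** *Let $P\in G^\sigma$ with $\sigma\ge2$. There are $K>0$ and $\lambda\in(0,1)$ such that, for all data in $\mathcal C_B$ and all families (4.1),*

$$
\Big\|\sum_{\mathbf i\in\{0,1\}^T}(-1)^{|\mathbf i|}u_{\mu^{\mathbf i}}\Big\|_H\le(s!)^\sigma\prod_{j\in T}Kj^{-2r}\lambda^{\ell_j-1}.
\tag{4.2}
$$

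For finitely many variables, (4.2) gives $\|\Delta[u^\beta]\|_H\le C\prod_j\lambda^{\beta_j}$. This is the form of the stochastic error contributions assumed in [10].

### 4.2. An a-priori construction

Since $2r>2$, replacing $\sigma$ by $\max(\sigma,2)$ does not change its position relative to $2r$. We therefore take $\sigma\ge2$.

Choose a base level $\bar\beta\in\mathcal F$, an interaction order $k\in\mathbb N_+\cup\{\infty\}$ and a tolerance $\delta\in(0,1)$. Let $\mathbf m$ denote finitely supported sequences of nonnegative integers, and let $|\mathbf m|_0$ be the number of nonzero entries. Set

$$
\epsilon_j=Kj^{-2r}\lambda^{\bar\beta_j-1},\qquad E_{\mathbf m}=(|\mathbf m|_0!)^\sigma\prod_{j:\,m_j>0}\epsilon_j\lambda^{m_j-1},
$$

and define the downward closed set

$$
\mathcal I(\bar\beta,k,\delta)=\big\{\beta\in\mathcal F:\ \beta\le\bar\beta+\mathbf m\ \text{ for some }\mathbf m\text{ with }|\mathbf m|_0<k,\ E_{\mathbf m}>\delta\big\}.
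\tag{4.3}
$$

For $\sigma<2r$ we use plain thresholding, that is, $\bar\beta=\mathbf 1$ and $k=\infty$. For $\sigma\ge2r$ we keep the leading variables active through $\bar\beta$, and we limit the number of variables that are refined simultaneously.

### 4.3. Complexity analysis

**Theorem 4.2.** *Let $P\in G^\sigma$ and $B>0$. In each of the following cases, and for all sufficiently large $W$, there is a set $\mathcal I$ of the form (4.3) with $\mathrm{Work}(\mathcal I)\le W$ such that the bound holds for all data in $\mathcal C_B$.*

*(i) If $\sigma<2r$ and $0<\alpha<2r-1$, then*

$$\|u-\mathcal M_{\mathcal I}(u)\|_H\le CW^{-\alpha}.$$

*(ii) If $\sigma\ge2r$, then*

$$
\|u-\mathcal M_{\mathcal I}(u)\|_H\le C\exp\big(-c(\log W)^\gamma\big),\qquad\gamma=\frac{2r-1}{\sigma-1}.
$$

At $\sigma=2r$ we have $\gamma=1$, so the rate is still algebraic. Our main result shows that this is exactly the limit.

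**Theorem 4.3.** *Let $P$ be any nondecreasing $1/\nu$-Lipschitz function. The following are equivalent.*

*(a) For every $B>0$ there is $\alpha>0$ such that $\mathcal E_B(W)=O(W^{-\alpha})$.*

*(b) $P\in G^{2r}$.*

*Moreover, if $P$ is not constant and $B$ is sufficiently large, then $\mathcal E_B(W)\ge cW^{-(2r-1)}$ for $W\ge1$.*

In Example 1, a logarithmic barrier with a fixed parameter thus gives every rate below $2r-1$. A Moreau–Yosida penalization of the same constraints gives no worst-case algebraic rate, however large $r$ is.

**Remark 1 (Comparison with sparse grids).** No threshold appears if the combination is applied to the objective functional. By Lemma 7.1, the bound (4.2) holds for $z_\mu$ with $\sigma=2$. The proof of Theorem 4.2(i) then gives a sparse quadrature $z_{\mathcal I}=(A_{\mathcal I},f_{\mathcal I})$ with error $O(W^{-\alpha})$ for any $\alpha<2r-1$, in agreement with [13]. Once $\|A_{\mathcal I}-A_\rho\|_{\mathcal L(H)}\le\nu/2$, the sparse grid OCP is strongly convex. The stability argument of Lemma 7.2, with $\nu/2$ in place of $\nu$, transfers the rate to its minimizer for every $P$.

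## 5. A model problem

Theorem 4.3 does not cover coefficients adapted to the data, nor the approximation $P(\sum c_\beta q^\beta)$ suggested by [11]. We now show that neither removes the threshold. Consider

$$
\mathcal D=(0,1),\quad\nu=1,\quad\phi=-1,\quad y_d=u_d=0,\quad\kappa=\exp\Big(\frac12\sum_{j\ge1}j^{-r}\zeta_j\Big),
\tag{5.1}
$$

and set $b=1/100$ and $\tau_W=(\log W)^{1-2r}$.

**Theorem 5.1.** *Let $P$ be convex, nondecreasing and $1$-Lipschitz. Assume that it vanishes on $(-\infty,b]$ and is $C^1$ on $(b,\infty)$. There are $c,W_0>0$, depending only on $r$, such that for problem (5.1), for $W\ge W_0$, and for all finite real linear combinations over indices with $M_\beta\le W$,*

$$
\Big\|u-\sum c_\beta u^\beta\Big\|_H\ge c\,\tau_W^{3/2}P'(b+c\tau_W),
\tag{5.2}
$$

$$
\Big\|u-P\Big(\sum c_\beta q^\beta\Big)\Big\|_H\ge c\,\tau_W^{11/2}P'(b+c\tau_W)^2 .
\tag{5.3}
$$

The theorem restricts the size of each grid, but not the number of grids.

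**Example 2.** Let $\sigma\ge2r$ and $\varepsilon>0$, and let $P'(t)=\exp(-\varepsilon(t-b)^{-1/(\sigma-1)})$ for $t>b$. Then $P\in G^\sigma$. For large $W$, both errors are at least

$$
\exp\big(-C\varepsilon(\log W)^\gamma\big),
$$

with $C$ depending only on $r$ and $\sigma$. Hence the exponent $\gamma$ in Theorem 4.2(ii) is sharp for the class $G^\sigma$. Taking $\sigma=2r$ and $\varepsilon$ small shows that the algebraic rate at the threshold can be arbitrarily poor.

**Example 3.** The constraint $u\ge0$ with the cost $b\|u\|_{L^1}$ gives $P(t)=(t-b)_+$. Both errors are then bounded below by negative powers of $\log W$.

## 6. Conclusions

For the semidiscrete problem under Assumption 1, worst-case algebraic convergence of a-priori combinations is equivalent to Gevrey regularity of order $2r$ of the projection formula. Below this order, the CT matches the sparse grid rate while solving only problems with positive weights. Above it, combining minimizers can be superalgebraically more expensive than combining objective functionals.

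We have not included the spatial discretization, and we have not tracked the dependence of the constants on $\nu$ or on a barrier parameter. The lower bounds use algebraically decaying modes. They do not apply to the exponentially decaying modes in the experiments of [10].

## 7. Appendix

We first establish four lemmas and then prove the results in the order in which they were stated.

**Lemma 7.1.** *The map $Z:\Gamma\to\mathcal Z$ is continuous, and bounded uniformly over $\mathcal C_B$. There are $K_0>0$ and $\lambda\in(0,1)$ such that, for every family (4.1), every $\mathbf t\in[0,1]^T$ and every nonempty $L\subset T$,*

$$
\|\partial_Lz_{\mu^{\mathbf t}}\|_{\mathcal Z}\le(|L|!)^2\prod_{j\in L}K_0j^{-2r}\lambda^{\ell_j-1},\qquad\partial_L=\prod_{j\in L}\partial_{t_j}.
$$

*Proof.* Let $\Psi\in W^{1,\infty}$ be complex with $\|\operatorname{Im}\Psi\|_\infty\le1$. Then $\operatorname{Re}e^\Psi\ge e^{-\|\Psi\|_\infty}\cos1$. By the Lax–Milgram lemma, $-\nabla\cdot(e^\Psi\nabla y)=v$ has a unique solution $y\in H_0^1$ for each $v\in H$. It satisfies

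$$-\Delta y=e^{-\Psi}v+\nabla\Psi\cdot\nabla y.$$

On a convex domain the Dirichlet Laplacian is an isomorphism from $H^2\cap H_0^1$ onto $L^2$ [4, Theorem 3.2.1.2]. So $-\nabla\cdot(e^\Psi\nabla\,\cdot)$ is an isomorphism between the same spaces, and its inverse is bounded in terms of $\|\Psi\|_{W^{1,\infty}}$. The operator, and hence its inverse, is holomorphic in $\Psi$. Since $H^2\subset X$ for $d\le3$, the map $Z$ is continuous on $\Gamma$. It extends, holomorphically in each variable and with a uniform bound, to all complex $\zeta$ with

$$
\sum_jBj^{-r}\operatorname{dist}(\zeta_j,[-1,1])\le1 .
\tag{7.1}
$$

Let $n=|L|$ and set

$$
\varrho_0=1+\Big(2B\sum_{j\ge1}j^{-r}\Big)^{-1},\qquad\varrho_j=\varrho_0+\frac{j^r}{2Bn}\quad(j\in L).
$$

The Bernstein ellipse of parameter $\varrho$ lies within distance $\varrho-1$ of $[-1,1]$. Thus (7.1) holds when each $\zeta_j$, $j\in L$, lies in the ellipse of parameter $\varrho_j$ and the other variables lie in $[-1,1]$. The Chebyshev coefficient of $Z$ of degrees $(k_j)_{j\in L}$ is therefore bounded by $C\prod_{j\in L}2\varrho_j^{-k_j}$, uniformly in the other variables.

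The derivative $\partial_Lz_{\mu^{\mathbf t}}$ is the integral of $Z$ against $\mu_j^1-\mu_j^0$ for $j\in L$, and against probability measures in the other variables. The measure $\mu_j^1-\mu_j^0$ has total variation at most $2$ and annihilates degrees below $2\ell_j$. Hence

$$
\|\partial_Lz_{\mu^{\mathbf t}}\|_{\mathcal Z}\le C\prod_{j\in L}\frac{4\varrho_j^{-2\ell_j}}{1-\varrho_0^{-1}} .
$$

With $\lambda=\varrho_0^{-2}$ we have $\varrho_j^{-2\ell_j}\le(2Bn)^2j^{-2r}\lambda^{\ell_j-1}$. The claim follows from $n^n\le e^nn!$. ∎

The next lemma uses two results on smooth maps between Banach spaces [6, Theorems 6 and 7]. First, suppose that $\|D^k\mathcal R\|\le C_0^{k+1}(k!)^\sigma$ for all $k$ near a zero $(z,q)$ of $\mathcal R$, and that $\partial_q\mathcal R$ is invertible there with inverse bounded by $C_0$. Then the implicit function satisfies bounds of the same form, with a constant depending only on $C_0$. Second, such bounds are preserved under composition, with a constant depending only on those of the two maps.

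**Lemma 7.2.** *For data in $\mathcal C_B$ and arbitrary probability measures, $\|q_\mu\|_X\le C$. Any two such problems satisfy*

$$
\|u_\mu-u_{\mu'}\|_H+\|q_\mu-q_{\mu'}\|_X\le C\|z_\mu-z_{\mu'}\|_{\mathcal Z}.
\tag{7.2}
$$

*If $P\in G^\sigma$, then near each $z_\mu$ there is a smooth $H$-valued map $\Phi$ with $\Phi(z_{\mu'})=u_{\mu'}$ and*

$$\|D^k\Phi(z_\mu)\|\le K_1^k(k!)^\sigma\qquad(k\ge1).$$

*The constant $K_1\ge1$ is independent of $\mu$ and of the data.*

*Proof.* The function $\varphi$ has an affine minorant. Comparing $u_\mu$ with a constant control in the domain of $\varphi$ therefore gives $\|u_\mu\|_H\le C$. Then (2.1) bounds $\|q_\mu\|_X$.

Put $v=u_\mu-u_{\mu'}$. Since $P$ is nondecreasing and $1/\nu$-Lipschitz, $\nu\|v\|_H^2\le(q_\mu-q_{\mu'},v)_H$. Moreover,

$$
q_\mu-q_{\mu'}=(f_\mu-f_{\mu'})-(A_\mu-A_{\mu'})u_{\mu'}-A_\mu v .
$$

As $A_\mu\ge0$, we obtain $\|v\|_H\le C\|z_\mu-z_{\mu'}\|_{\mathcal Z}$. The same identity then gives the rest of (7.2).

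Now let $P\in G^\sigma$, and define $\mathcal R:\mathcal Z\times X\to X$ by $\mathcal R((A,f),q)=q+AP(q)-f$. The map $q\mapsto P(q)$ is smooth on $X$, with $k$-th derivative $(v_1,\dots,v_k)\mapsto P^{(k)}(q)v_1\cdots v_k$. Thus this map and $\mathcal R$ satisfy Gevrey bounds of order $\sigma$ on bounded sets.

Let $\omega$ be multiplication by $P'(q_\mu)^{1/2}\le\nu^{-1/2}$. At $(z_\mu,q_\mu)$ we have $\partial_q\mathcal R=I+A_\mu\omega^2$, whose inverse is

$$
I-A_\mu\omega(I+\omega A_\mu\omega)^{-1}\omega .
$$

Since $A_\mu\ge0$, the inner inverse has norm at most one on $H$. Since $A_\mu$ maps $H$ boundedly into $X$, the whole expression is uniformly bounded on $X$. The two cited results now apply to the implicit function and to its composition $\Phi$ with $P$. By (7.2), $q_{\mu'}$ lies on the implicit branch when $z_{\mu'}$ is close to $z_\mu$. ∎

The lower bounds use a one-parameter family of problems. Fix $t\in\mathbb R$, let all $\psi_j$ be constant in space, and take

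$$
y_d=0,\qquad u_d=t/\nu,\qquad\phi=-1-P(t).
\tag{7.3}
$$

Let $G$ be the square of the inverse Dirichlet Laplacian. Then (2.1) depends on $\kappa$ and $\mu$ only through $\theta=\int\kappa^{-2}d\mu$, and it reads

$$
q_\theta=t+\theta\,G\big[1+P(t)-P(q_\theta)\big].
\tag{7.4}
$$

Set $g=G1$ and $\theta_0=\nu/(10\|g\|_X)$. By the maximum principle, $G$ preserves order, $g>0$ in $\mathcal D$, and $|Gv|\le\|v\|_X\,g$.

**Lemma 7.3.** *For $0<\theta\le\theta'\le\theta_0$,*

$$
\|P(q_\theta)-P(t)\|_X\le\tfrac19,\qquad\tfrac89\theta g\le q_\theta-t\le\tfrac{10}9\theta g,\qquad q_{\theta'}-q_\theta\ge\tfrac12(\theta'-\theta)g .
$$

*Proof.* Let $a=\|P(q_\theta)-P(t)\|_X$. By (7.4), $a\le\|q_\theta-t\|_X/\nu\le(1+a)/10$. This gives the first bound, and the second follows from (7.4). The difference $v=q_{\theta'}-q_\theta$ satisfies

$$
v=(\theta'-\theta)G\big[1+P(t)-P(q_{\theta'})\big]-\theta G\big[P(q_{\theta'})-P(q_\theta)\big].
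$$

Hence $\|v\|_X\le\frac{10}9(\theta'-\theta)\|g\|_X+\frac1{10}\|v\|_X$, and so $\theta\|v\|_X/\nu\le\frac{10}{81}(\theta'-\theta)$. Inserting this in the identity gives $v\ge(\frac89-\frac{10}{81})(\theta'-\theta)g$. ∎

The last lemma converts small high-order differences into Fourier decay. We write $\Delta_hF(w)=F(w+h)-F(w)$.

**Lemma 7.4.** *Let $F:\mathbb R\to H$ be continuous, and let $Y$ be a bounded open interval. Suppose that, for some $\alpha>0$,*

$$
\|\Delta_h^nF(w)\|_H\le C2^ne^{-\alpha n}\qquad\text{for all }w\in Y,\ n\ge1,\ 0<h\le n^{-2r}/7 .
$$

*Then every $\chi\in G^r$ with compact support in $Y$ satisfies*

$$\|\widehat{\chi F}(\xi)\|_H\le C\exp(-c|\xi|^{1/(2r)})\qquad(\xi\in\mathbb R).$$

*Proof.* It suffices to consider large $|\xi|$. Set

$$
h=\pi/|\xi|,\qquad n=\lfloor(7h)^{-1/(2r)}\rfloor,\qquad\ell=\lfloor\alpha n\rfloor,
$$

so that $h\le n^{-2r}/7$. Define the averaging operator $V\eta(w)=\frac12(\eta(w)+\eta(w-h))$. Since $e^{\mathrm i\xi h}=-1$, a change of variables gives

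$$
\int F\,(V^n\eta)\,e^{-\mathrm i\xi w}\,dw=(-2)^{-n}\int(\Delta_h^nF)\,\eta\,e^{-\mathrm i\xi w}\,dw .
\tag{7.5}
$$

If $\eta$ is supported in $Y$, the right-hand side has norm at most $Ce^{-\alpha n}\|\eta\|_{L^1}$.

With $R=I-V^n$, we decompose the cutoff as

$$
\chi=V^n\eta+R^\ell\chi,\qquad\eta=\sum_{i=0}^{\ell-1}R^i\chi .
$$

All shifts involved are at most $n\ell h=O(n^{2-2r})$. Since $r>1$, both $\eta$ and $R^\ell\chi$ are supported in $Y$ for large $|\xi|$. The operator $R$ has norm at most $2$ on $L^1$, so $\|\eta\|_{L^1}\le2^\ell\|\chi\|_{L^1}$.

Next, $V^n$ is an average of shifts by at most $nh$. Thus $\|Rv\|_{L^1}\le nh\|v'\|_{L^1}$, and $R$ commutes with differentiation. It follows that

$$
\|R^\ell\chi\|_{L^1}\le(nh)^\ell\|\chi^{(\ell)}\|_{L^1}\le C(Cnh\ell^r)^\ell\le Ce^{-\ell}
$$

for large $|\xi|$, because $nh\ell^r=O(n^{1-r})$. Together with (7.5), this yields

$$
\|\widehat{\chi F}(\xi)\|_H\le C\big(2^\ell e^{-\alpha n}+e^{-\ell}\big)\le Ce^{-cn}.
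$$

The claim follows from $n\ge c|\xi|^{1/(2r)}$. ∎

### 7.1. Proof of Proposition 4.1

Every $\mu^{\mathbf t}$ is a probability measure, so Lemma 7.2 applies on the whole cube $[0,1]^T$. Up to sign, the sum in (4.2) is the integral of $\partial_Tu_{\mu^{\mathbf t}}$ over this cube. By the chain rule,

$$
\partial_Tu_{\mu^{\mathbf t}}=\sum_{\{L_1,\dots,L_k\}}D^k\Phi(z_{\mu^{\mathbf t}})\big[\partial_{L_1}z_{\mu^{\mathbf t}},\dots,\partial_{L_k}z_{\mu^{\mathbf t}}\big],
$$

where the sum runs over all partitions of $T$. Since $\sigma\ge2$, Lemmas 7.1 and 7.2 bound its norm by

$$
\prod_{j\in T}\big(K_0K_1j^{-2r}\lambda^{\ell_j-1}\big)\sum_{\{L_1,\dots,L_k\}}\Big(k!\prod_i|L_i|!\Big)^\sigma .
$$

The number $k!\prod_i|L_i|!$ counts the orderings of $T$ in which every block is consecutive, so it is at most $s!$. Its sum over all partitions counts the orderings of $T$ together with a division into consecutive blocks, and equals $s!\,2^{s-1}$. The last sum is therefore at most $2^s(s!)^\sigma$. This proves (4.2) with $K=2K_0K_1$. ∎

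### 7.2. Proof of Theorem 4.2

We first derive bounds for a general set $\mathcal I=\mathcal I(\bar\beta,k,\delta)$. For $p\in(0,1)$, let $C_p=\sum_{i\ge1}\lambda^{p(i-1)}(1+i)^2$. Grouping the sequences $\mathbf m$ by the size of their support gives

$$
\Sigma:=\sum_{|\mathbf m|_0<k}E_{\mathbf m}^p\prod_j(1+m_j)^2\le\sum_{0\le s<k}(s!)^{p\sigma-1}\Big(C_p\sum_j\epsilon_j^p\Big)^s .
\tag{7.6}
$$

We will choose the parameters so that $\Sigma<\infty$. The set $\mathcal I$ is then finite.

*Work.* The box $\{\beta\le\bar\beta+\mathbf m\}$ has work at most $M_{\bar\beta+\mathbf m}^2\le M_{\bar\beta}^2\prod_j(1+m_j)^2$. Summing over the boxes in (4.3) gives

$$
\mathrm{Work}(\mathcal I)\le M_{\bar\beta}^2\,\delta^{-p}\,\Sigma .
\tag{7.7}
$$

*Error.* Let $D_{\mathbf m}=\sum_{\mathbf i}(-1)^{|\mathbf i|}u^{\bar\beta+\mathbf m-\mathbf i}$, where $\mathbf i$ runs over the binary vectors supported in $\operatorname{supp}\mathbf m$. Proposition 4.1, with $\ell_j=\bar\beta_j+m_j-1$, gives $\|D_{\mathbf m}\|_H\le E_{\mathbf m}$ for $\mathbf m\ne0$.

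By telescoping, $D_{\mathbf m}$ is the sum of $\Delta[u^\beta]$ over all $\beta$ with $(\beta-\bar\beta)_+=\mathbf m$. Thus

$$\mathcal M_{\mathcal I}(u)=\sum_{\mathbf m\in\Lambda}D_{\mathbf m},$$

where $\Lambda$ is the downward closure of $\{\mathbf m:|\mathbf m|_0<k,\ E_{\mathbf m}>\delta\}$. Note that $0\in\Lambda$.

Let $\beta^J$ be obtained by adding $J$ to the first $J$ entries of $\bar\beta$. The continuous map $Z$ is a uniform limit of polynomials in finitely many variables, and $Q^{\beta^J}$ integrates each of them exactly for large $J$. Hence $u^{\beta^J}\to u$ by (7.2).

Let $d_j$ denote the difference between the levels $\bar\beta_j+J$ and $\bar\beta_j$ in variable $j$, and let $d_T=\prod_{j\in T}d_j$. We expand $\prod_{j\le J}(1+d_j)$ and group the sets with at least $k$ elements by their $k$ smallest elements. This gives

$$
u^{\beta^J}=\sum_{|T|<k}d_Tu^{\bar\beta}+\sum_{|T|=k}d_T\prod_{\max T<j\le J}(1+d_j)\,u^{\bar\beta},
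$$

where $T\subset\{1,\dots,J\}$. The second sum is absent if $k=\infty$.

The first sum equals the sum of $D_{\mathbf m}$ over $\mathbf m\le\beta^J-\bar\beta$ with $|\mathbf m|_0<k$. For large $J$ it contains all of $\Lambda$. Its other terms have $E_{\mathbf m}\le\delta$, so their norms add up to at most $\delta^{1-p}\Sigma$.

In the second sum, the factors $1+d_j$ only change the probability measures outside $T$. Each term is therefore a mixed difference as in Proposition 4.1, with $\ell_j=\bar\beta_j$, and has norm at most $(k!)^\sigma\prod_{j\in T}\epsilon_j$. Letting $J\to\infty$, we obtain

$$
\|u-\mathcal M_{\mathcal I}(u)\|_H\le\delta^{1-p}\Sigma+(k!)^{\sigma-1}\Big(\sum_j\epsilon_j\Big)^k,
\tag{7.8}
$$

without the last term if $k=\infty$.

*Case (i).* Take $\bar\beta=\mathbf 1$ and $k=\infty$. Choose $p$ with $\max(\sigma,1+\alpha)<1/p<2r$. Then $\sum_j\epsilon_j^p<\infty$ and $p\sigma<1$, so $\Sigma<\infty$ by (7.6). For $W>\Sigma$, set $\delta=(\Sigma/W)^{1/p}$. By (7.7) and (7.8), the work is at most $W$ and the error is at most $CW^{1-1/p}\le CW^{-\alpha}$.

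*Case (ii).* For a large integer $n$, take

$$
\bar\beta_j=1+\Big\lceil\frac{2r\log(n/j)}{\log(1/\lambda)}\Big\rceil\quad(j\le n),\qquad\bar\beta_j=1\quad(j>n).
$$

Since $\sum_{j\le n}\log(n/j)\le n$, we have $M_{\bar\beta}\le e^{Cn}$. Also $\epsilon_j\le K\max(j,n)^{-2r}$, so that

$$
\sum_j\epsilon_j\le C_1n^{1-2r},\qquad\sum_j\epsilon_j^{1/2}\le Cn^{1-r}.
$$

Let $k=\lfloor c_1n^\gamma\rfloor$, where $0<c_1\le1$ and $c_1^{\sigma-1}C_1\le1/e$. The last term of (7.8) is then at most

$$(k^{\sigma-1}C_1n^{1-2r})^k\le e^{-k}.$$

Since $\gamma\le1$, we have $k\le n$ and $k^\sigma=k\cdot k^{\sigma-1}\le n^{2r}$. Hence $(s!)^{\sigma/2}\le n^{rs}$ for $s<k$. With $p=1/2$, (7.6) gives

$$\Sigma\le\sum_s\frac{(C_2n)^s}{s!}=e^{C_2n}.$$

Finally, take $\delta=e^{-2(C_2+1)n}$. The error is at most $e^{-n}+e^{-k}$ and the work is at most $e^{C_3n}$. The choice $n=\lfloor(\log W)/C_3\rfloor$ completes the proof. ∎

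### 7.3. Proof of Theorem 4.3

Theorem 4.2(ii) with $\sigma=2r$ shows that (b) implies (a). For the other claims, fix $t_0\in\mathbb R$ and $x_0\in\mathcal D$, and use the family (7.3) with $t=t_0-\frac12\theta_0g(x_0)$. By Lemma 7.3 and continuity,

$$
q_{\theta_0/4}(x)<t_0<q_{3\theta_0/4}(x)\qquad\text{for all $x$ in a neighbourhood $\mathcal O$ of }x_0 .
\tag{7.9}
$$

Set

$$
F(w)=P(q_{e^w}),\qquad Y=\big(\log\tfrac{\theta_0}8,\ \log\theta_0\big),\qquad Y_0=\big[\log\tfrac{\theta_0}4,\ \log\tfrac{3\theta_0}4\big].
$$

By (7.2), $F:\mathbb R\to X$ is continuous. Let $B$ be so large that the data (7.3) belong to $\mathcal C_B$ whenever $\psi_0=-w/2$ with $w\in Y$, and $0\le\psi_j\le j^{-r}$ for $j\ge1$.

Let $n\ge1$ and $0<h\le n^{-2r}/7$. For $0<a\le1$ we have $\log(\sinh a/a)\ge\log(1+a^2/6)\ge a^2/7$. So there is $a\le n^{-r}$ with $\log(\sinh a/a)=h$. For $T\subset\{1,\dots,n\}$, consider the problem with

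$$
\psi_0=-w/2,\qquad\psi_j=a/2\quad(j\in T),\qquad\psi_j=0\quad(j\ge1,\ j\notin T).
\tag{7.10}
$$

It has $\mathbb E[\kappa^{-2}]=e^{w+|T|h}$, so its exact control is $F(w+|T|h)$. Denote its discrete controls by $u_T^\beta$.

*Proof that (a) implies (b).* If $M_\beta<2^n$, some variable $j\le n$ is inactive. Then $u_T^\beta$ does not change when $j$ is added to or removed from $T$. Therefore

$$
\sum_{T\subset\{1,\dots,n\}}(-1)^{n-|T|}u_T^\beta=0 .
$$

This alternating sum thus annihilates every a-priori combination with work less than $2^n$, whatever its coefficients. Applied to the exact controls, it gives $\Delta_h^nF(w)$. Consequently,

$$
\|\Delta_h^nF(w)\|_H\le2^n\,\mathcal E_B(2^n-1)\qquad(w\in Y).
$$

By (a), Lemma 7.4 applies. We choose $\chi$ equal to one near $Y_0$ and draw two consequences.

First, Fourier inversion and the estimate

$$\int|\xi|^ke^{-c|\xi|^{1/(2r)}}d\xi\le C^{k+1}(k!)^{2r}$$

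show that $F$ is an $H$-valued Gevrey function of order $2r$ on $Y_0$. Since $G:H\to X$ is bounded, (7.4) shows that $\Theta_x(w):=q_{e^w}(x)$ is Gevrey of order $2r$ on $Y_0$ for every $x\in\mathcal D$. Lemma 7.3 gives $\Theta_x'(w)\ge e^wg(x)/2>0$.

Second, Fubini's theorem gives

$$
\int e^{c|\xi|^{1/(2r)}}\big|\widehat{\chi F}(\xi)(x)\big|^2\,d\xi<\infty\qquad\text{for almost every }x .
$$

For such $x$, Fourier inversion and the Cauchy–Schwarz inequality show that the continuous scalar function $F_x(w):=F(w)(x)$ is Gevrey of order $2r$ on $Y_0$.

Choose such an $x$ in $\mathcal O$. By (7.9), $t_0$ is an interior point of $\Theta_x(Y_0)$, and on this interval $P=F_x\circ\Theta_x^{-1}$. Thus $P$ is Gevrey of order $2r$ near $t_0$. Since $t_0$ was arbitrary, $P\in G^{2r}$.

*Proof of the lower bound.* If $P$ is not constant, choose $t_0$ at which it is not locally constant. By (7.9) and the monotonicity of $P$, the values of $F$ at the endpoints of $Y_0$ differ in $H$.

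Since $\mathcal E_B$ is nonincreasing, we may take $W$ to be an integer. A set with work at most $W$ activates at most $W$ variables in total. So there is $T\subset\{1,\dots,2W\}$ with $|T|=W$ whose variables are never active. The problems (7.10) for $T$ and for $\emptyset$ then have the same discrete controls. It follows that

$$
\|F(w+Wh)-F(w)\|_H\le2\,\mathcal E_B(W)\qquad\text{for }w\in Y,\ 0<h\le(2W)^{-2r}/7 .
$$

The interval $Y_0$ can be traversed in $O(W^{2r-1})$ such steps. The triangle inequality gives $\mathcal E_B(W)\ge cW^{1-2r}$. ∎

### 7.4. Proof of Theorem 5.1

In this proof, all constants depend only on $r$. Problem (5.1) belongs to the family (7.3) with $t=0$. Here

$$g(x)=\frac{x-2x^3+x^4}{24},\qquad\|g\|_X=g(\tfrac12)=\frac5{384},\qquad\theta_0>7.$$

The exact and discrete parameters are

$$
\theta_*=\prod_j\frac{\sinh(j^{-r})}{j^{-r}}\in[1,2],\qquad\theta_\beta=\int\prod_je^{-j^{-r}\zeta_j}\,dQ^\beta .
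$$

*All tensor rules err on the same side.* A Gauss rule underestimates the integral of a function whose even derivatives are positive. So each factor of $\theta_\beta$ is at most the corresponding factor of $\theta_*$, and it equals one for an inactive variable. If $M_\beta\le W$, at most $\log_2W$ variables are active. Hence

$$
\frac{\theta_*}{\theta_\beta}\ge1+\frac16\sum_{j>\log_2W}j^{-2r},\qquad\text{and so}\qquad\theta_*-\theta_\beta\ge c\,\tau_W .
\tag{7.11}
$$

*An interval on which all discrete controls vanish.* Let $q=q_{\theta_*}$. By Lemma 7.3, $0\le u\le1/9$ and $q(\frac12)\ge5/432>b$. By (7.4), $q(0)=q(1)=0$ and $0\le-q''\le1$. In particular, $|q'|\le1$.

Let $x_0\in(0,\frac12)$ be the first point at which $q=b$, and set $c_0=5/432-b$. Concavity gives $q'(x_0)\ge2c_0$. Thus, if $8h\le c_0$, on $J=[x_0,x_0+8h]$ we have

$$
q'\ge c_0,\qquad b\le q\le b+8h,\qquad g\ge\tfrac9{20}\,q\ge\tfrac9{20}\,b .
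$$

Lemma 7.3 and (7.11) now give $q^\beta\le b+8h-c'\tau_W$ on $J$. Take $h=c'\tau_W/8$, with $W$ so large that $8h\le c_0$. Then

$$
u^\beta=0\ \text{ on }J\qquad\text{whenever }M_\beta\le W .
\tag{7.12}
$$

Set $\omega=P'(b+c_0h)\le1$. By convexity, $P'\ge\omega$ on $[b+c_0h,\infty)$. On $J'=[x_0+2h,\,x_0+8h]$ we have $q\ge b+2c_0h$, and therefore $u\ge c_0h\omega$. Together with (7.12), this proves (5.2).

*Combination of the adjoint variables.* By (7.4) and (7.12), $(q^\beta)^{(4)}=\theta_\beta$ on $J$. So $\tilde q=\sum c_\beta q^\beta$ is a polynomial of degree at most four on $J$. On the other hand, $q^{(4)}=\theta_*(1-P(q))$, and hence

$$-q^{(5)}=\theta_*P'(q)\,q'\ge c_0\omega\qquad\text{on }J'.$$

For every $x\in[x_0+2h,\,x_0+3h]$, it follows that

$$
|\Delta_h^5(q-\tilde q)(x)|\ge c_0\omega h^5 .
$$

At one at least of the six points $x,x+h,\dots,x+5h$ we thus have $|q-\tilde q|\ge\eta:=c_0\omega h^5/32$. So this inequality holds on a subset of $J'$ of measure at least $h$.

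Since $\eta\le c_0h$, we have $P'\ge\omega$ on $[q(x)-\eta,\,q(x)+\eta]$ for $x\in J'$. By monotonicity, $|P(q)-P(\tilde q)|\ge\omega\eta$ on that subset. Therefore

$$
\|u-P(\tilde q)\|_H\ge\frac{c_0}{32}\,\omega^2h^{11/2},
$$

which proves (5.3). ∎
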